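# A short proof of the convergence rate for moving least-squares learning with dependent sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error bound of Guo and Ye for moving least-squares regression with exponentially $\alpha$-mixing samples. The normal equations bound the error by the ratio of a linear noise term to the smallest empirical mass of a ball. Both quantities are controlled by integrating one exponential moment inequality over the input space. No covering number, ratio inequality or preliminary bound on the estimator is needed. The argument also improves the factor $N^{-1/(1+p)}$ of the original bound to $N^{-1}\log(2/\delta)$, where $N$ is the effective number of observations.

**MSC:** 68T05; 68Q32; 60E15

**Keywords:** Moving least-squares; Strong mixing; Normal equations; Exponential moment; Error bound

## 1 Introduction

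The moving least-squares (MLS) method, which goes back to McLain [1], approximates scattered data by solving a separate weighted least-squares problem at each point. Since the weights favor nearby data, a small space of functions suffices for the fit. Wang, Xiang and Zhou [2] studied the method as a regression learning algorithm, and further results for independent samples appear in [3, 4].

The learning problem is as follows. Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a Borel probability measure on $Z=X\times\mathbb R$ with marginal $\rho_X$. From observations $\mathbf z=\{z_i\}_{i=1}^m=\{(x_i,y_i)\}_{i=1}^m$, each with law $\rho$, one estimates the regression function $f_\rho(x)=\int y\,d\rho(y|x)$. We write
$$P_mh=\frac1m\sum_{i=1}^m h(z_i),\qquad B(x,s)=\{u\in X:|u-x|\le s\},$$
and regard functions on $X$ as functions on $Z$.

Let $\mathcal H$ be a $\tilde d$-dimensional space of Lipschitz functions on $X$, with the supremum norm $\|\cdot\|$. For a window width $\sigma>0$, put $w_x(u)=\Phi(x/\sigma,u/\sigma)$. The MLS estimator is
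$$f_{\mathbf z}(x)=f_{\mathbf z,\sigma,x}(x),\qquad f_{\mathbf z,\sigma,x}=\arg\min_{f\in\mathcal H}P_m\big[w_x(f-y)^2\big].\tag{1.1}$$
Here $\Phi\ge0$ is a Borel function on $\mathbb R^n\times\mathbb R^n$ such that, for some $q>n+1$ and $c_q,\tilde c_q>0$,
$$\int_{\mathbb R^n}\Phi(x,t)\,dt=1,\qquad \Phi(x,t)\ge c_q\ \text{ if }|x-t|\le1,\qquad \Phi(x,t)\le\frac{\tilde c_q}{(1+|x-t|)^q}.\tag{1.2}$$
The error is measured in the norm $\|\cdot\|_{\rho_X}$ of $L^2(\rho_X)$. The observations may be dependent in the following sense.

**Definition 1.1** Let $\mathcal M_j^l$ be the $\sigma$-algebra generated by $z_j,\dots,z_l$, and set
$$\alpha_i=\sup_{j\ge1}\ \sup_{F\in\mathcal M_1^j,\ G\in\mathcal M_{j+i}^\infty}|P(F\cap G)-P(F)P(G)|.$$
The sequence is *exponentially $\alpha$-mixing* if, for some $\bar\alpha,\beta,c>0$,
$$\alpha_i\le\bar\alpha\exp(-ci^\beta),\qquad i\ge1.\tag{1.3}$$

Guo and Ye [5] gave a convergence rate for (1.1) under (1.3), and theirs is the only proof of it that we know. They first bound $f_{\mathbf z,\sigma,x}$, using a covering of $X$ and the Bernstein inequality of Modha and Masry [6]. They then estimate an integrated excess risk by a ratio probability inequality and a covering of a ball in $\mathcal H$. A comparison theorem from [2] converts this into an $L^2$ bound.

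We avoid the excess risk by using the linearity of (1.1). Only two scalar random variables then have to be estimated, and one lemma handles both.

The ingredients have earlier sources. Combining the normal equations with a lower bound on the local Gram matrix is standard for local polynomials; see [7, Sect. 1.6], and [8] for mixing data. Related recent work treats the integrated error of a truncated local polynomial estimator [9, Appendix A] and MLS with noiseless independent samples [10]. Our inequality (2.9) is a one-ball version of the argument for Theorem 3 of [2]. Lemma 3.1 is the blocking argument of [6], which we prove in the form we need. Integrating an exponential moment instead of taking a union bound over a net is the PAC-Bayesian device, used for Gram matrices in [11], for example. Our contribution is to combine these ideas into a proof that needs no discretization and no quoted estimate.

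Section 2 states the results and reduces them to the two random variables. Section 3 estimates these variables, and Section 4 completes the proofs.

## 2 Main results and error decomposition

We use two conditions from [2, 5].

**Definition 2.1** The measure $\rho_X$ satisfies *condition $L_\tau$*, where $\tau>0$, if there are $c_\tau,r_0>0$ with
$$\rho_X(B(x,s))\ge c_\tau s^\tau,\qquad x\in X,\ 0<s\le r_0.\tag{2.1}$$

**Definition 2.2** The space $\mathcal H$ satisfies the *norming condition* with exponent $\zeta>0$ and integer $d\ge\tilde d$ if there are $c_{\mathcal H},\sigma_0>0$ with the following property. Each ball $B(x,s)$ with $x\in X$ and $0<s\le\sigma_0$ contains points $u_1,\dots,u_d$, at mutual distances at least $2c_{\mathcal H}s$, such that
$$\Big(\sum_{i=1}^d|f(u_i)|^2\Big)^{1/2}\ge c_{\mathcal H}s^\zeta\|f\|,\qquad f\in\mathcal H.\tag{2.2}$$

Throughout we assume (1.2), (1.3), (2.1) and (2.2), together with the three other assumptions of [5]:

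- $|y|\le M$ almost surely [5, Sect. 2];
- $f_\rho\in\mathcal H$ [5, Remark 2.2];
- $\rho_X$ has a density bounded by $c_\rho$ [5, (3.27)].

We put $\kappa=\max\{\zeta,1\}$ and denote the effective number of observations by
$$N=m^{(\alpha)}=\lfloor m/k\rfloor,\qquad k=\big\lceil(8m/c)^{1/(1+\beta)}\big\rceil.$$
We always take $N\ge1$ and $0<\delta<1$. The constants $A\ge1$ and $\widetilde C$ below are given in (4.1) and do not depend on $m$, $\delta$ or $\sigma$.

**Theorem 2.1** *Let $0<\sigma\le\min\{\sigma_0,1\}$ and*
$$N\sigma^{\tau\kappa}\ge A\log\frac{2}{\delta\sigma}.\tag{2.3}$$
*With confidence $1-\delta$, the minimizer in (1.1) is unique for every $x\in X$, and*
$$\|f_{\mathbf z}-f_\rho\|_{\rho_X}^2\le\widetilde C\,\sigma^{n-4\zeta-2\tau\kappa}\,\frac{\log(2/\delta)}{N}.\tag{2.4}$$

Choosing $\sigma$ to be a power of $N$ gives the two theorems of Guo and Ye.

**Theorem 2.2** *Let $0<p<2$, $\gamma>0$, $\sigma=N^{-\gamma}\le\sigma_0$ and $A_p=A(\log2)^{-1/p}$. If*
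$$N^{1-\gamma\tau\kappa}\ge A_p\Big(\log\frac2\delta\Big)^{1+\frac1p}+A\gamma\log N,\tag{2.5}$$
*then, with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|_{\rho_X}^2\le\widetilde C\,N^{4\gamma(\zeta+\frac\tau2\kappa)-n\gamma-\frac1{p+1}}.\tag{2.6}$$

**Theorem 2.3** *Let $0<\varepsilon<1/4$, $p=\varepsilon/(1-\varepsilon)$, $\gamma=\varepsilon/(4\zeta+2\tau\kappa)$ and $\sigma=N^{-\gamma}$. If*
$$N\ge A_p^2(1+\gamma)^2\Big(\Big(\log\frac2\delta\Big)^{1+\frac1p}+\log N\Big)^2+\sigma_0^{-1/\gamma},$$
*then $\|f_{\mathbf z}-f_\rho\|_{\rho_X}\le\widetilde C^{1/2}N^{\varepsilon-1/2}$ with confidence $1-\delta$.*

**Remark 2.1** Theorems 2.2 and 2.3 are Theorems 2.1 and 2.2 of [5], with the exponent of [5, (4.3)] and the choice of $p$ made in [5, Sect. 4]. We have dropped one restriction on $\sigma$ and lowered the constant inside the logarithm.

The numerical coefficients in our sample-size conditions differ from the printed ones, which need correction. The constant $A_{\tau,\zeta}$ of [5, Proposition 3.1] contains the factor $(c_\tau C_{\mathcal H,\zeta}^\tau-2^{\tau+1})^{-1}$. Since $c_\tau r_0^\tau\le1$, this factor is negative whenever the constant $C_{\mathcal H,\zeta}$ defined there is at most $r_0$. Our $A$ is a positive replacement. Remark 4.1 shows that its particular value is immaterial.

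We turn to the error decomposition. From now on $0<\sigma\le\min\{\sigma_0,1\}$. Fix a basis $\varphi_1,\dots,\varphi_{\tilde d}$ of $\mathcal H$ with $\|\varphi_j\|=1/(2M\tilde c_q)$. As $\mathcal H$ is finite-dimensional, there are $C_0,D>0$ such that every $g=\sum_jg_j\varphi_j$ satisfies
$$|g(u)-g(u')|\le C_0\|g\|\,|u-u'|,\qquad\Big(\tilde d\sum_jg_j^2\Big)^{1/2}\le D\|g\|.\tag{2.7}$$
Set
$$a=\frac{c_{\mathcal H}}{2^{\zeta+1}\sqrt d},\qquad c_1=\min\Big\{\frac a{2C_0},\frac14,r_0\Big\},\qquad r=c_1\sigma^\kappa,$$
and let $\xi_{x,j}(u,y)=w_x(u)(y-f_\rho(u))\varphi_j(u)$. The two random variables are the smallest empirical mass of a ball and the sample error:
$$\mu=\min_{u\in X}P_m\mathbf 1_{B(u,2r)},\qquad \mathcal S=\Big(\frac1{\tilde d}\sum_{j=1}^{\tilde d}\int_X(P_m\xi_{x,j})^2\,d\rho_X(x)\Big)^{1/2}.$$

**Proposition 2.1** *If $\mu>0$, then the minimizer in (1.1) is unique for every $x\in X$, and*
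$$\|f_{\mathbf z}-f_\rho\|_{\rho_X}\le\frac{D}{c_qa^2\sigma^{2\zeta}}\cdot\frac{\mathcal S}{\mu}.\tag{2.8}$$

*Proof* Let $x\in X$ and $g\in\mathcal H$. By (2.2) with $s=\sigma/2$, some $u\in B(x,\sigma/2)$ has $|g(u)|\ge2a\sigma^\zeta\|g\|$. On $B(u,2r)$ we then have $|g|\ge a\sigma^\zeta\|g\|$, because $2rC_0\le a\sigma^\zeta$. On the same ball $w_x\ge c_q$, because $2r\le\sigma/2$. Hence
$$P_m[w_xg^2]\ge c_qa^2\sigma^{2\zeta}\mu\,\|g\|^2.\tag{2.9}$$
The quadratic part of the objective in (1.1) is therefore positive definite, so the minimizer is unique.

Now take $g=f_{\mathbf z,\sigma,x}-f_\rho=\sum_jg_j\varphi_j$. The normal equation $P_m[w_x(f_{\mathbf z,\sigma,x}-y)g]=0$, the Cauchy–Schwarz inequality and (2.7) give
$$P_m[w_xg^2]=P_m[w_x(y-f_\rho)g]=\sum_jg_jP_m\xi_{x,j}\le D\|g\|\Big(\frac1{\tilde d}\sum_j(P_m\xi_{x,j})^2\Big)^{1/2}.$$
Comparing with (2.9), we get
$$|f_{\mathbf z}(x)-f_\rho(x)|\le\|g\|\le\frac{D}{c_qa^2\sigma^{2\zeta}\mu}\Big(\frac1{\tilde d}\sum_j(P_m\xi_{x,j})^2\Big)^{1/2}.$$
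Squaring and integrating in $x$ proves (2.8). $\square$

## 3 Estimates for the sample error

The mixing condition enters only through the following lemma. Put $K=1+\bar\alpha$.

**Lemma 3.1** *If $h\le1$ almost surely and $\int_Ze^h\,d\rho\le1$, then $E\exp(NP_mh)\le K$.*

*Proof* The choice of $k$ gives $ck^\beta\ge8m/k\ge8N$, so $\alpha_k\le\bar\alpha e^{-8N}$. Split $\{1,\dots,m\}$ into its residue classes $I$ modulo $k$. Each has $N$ or $N+1$ elements. By convexity,
$$\exp(NP_mh)\le\sum_I\frac{|I|}m\prod_{i\in I}U_i,\qquad U_i=\exp\Big(\frac N{|I|}h(z_i)\Big)\quad(i\in I).$$
It suffices to show that each product has mean at most $K$.

We have $0\le U_i\le e^{N/|I|}$, and $EU_i\le1$ by Jensen's inequality. Let $i\in I$ be any index but the first, and let $W$ be the product of the factors preceding $U_i$. Since $W$ is $\mathcal M_1^{i-k}$-measurable,
$$\begin{aligned}E[WU_i]-EW\,EU_i&=\int_0^\infty\!\!\int_0^\infty\big[P(W>s,U_i>t)-P(W>s)P(U_i>t)\big]\,ds\,dt\\&\le\|W\|_\infty\|U_i\|_\infty\,\alpha_k\le e^N\alpha_k.\end{aligned}$$
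Thus each factor after the first increases the mean by at most $e^N\alpha_k$. The whole product has mean at most $1+Ne^{-7N}\bar\alpha\le K$. $\square$

Set
$$b=c_\tau r^\tau,\qquad v=c_\rho\sigma^n/c_q,\qquad L=\log(4K/\delta).$$
Since $r\le\min\{r_0,\sigma\}$, conditions (2.1) and (1.2) and the density bound give
$$b\le\rho_X(B(x,r))\le\frac1{c_q}\int_Xw_x\,d\rho_X\le v,\qquad x\in X.\tag{3.1}$$
In particular $b\le1$. We estimate $\mu$ and $\mathcal S$ under the single condition
$$Nb\ge4\log\frac{4K}{b\delta}.\tag{3.2}$$

**Proposition 3.1** *If (3.2) holds, then $\mu\ge b/4$ with confidence $1-\delta/2$.*

*Proof* For $x\in X$, let $h_x=b/2-\mathbf 1_{B(x,r)}$. Then $h_x\le1$ and
$$\int_Ze^{h_x}d\rho=e^{b/2}\big(1-(1-e^{-1})\rho_X(B(x,r))\big)\le e^{b/2}(1-b/2)\le1.$$
By Lemma 3.1, Fubini's theorem and Markov's inequality, with confidence $1-\delta/2$,
$$\int_X\exp(NP_mh_x)\,d\rho_X(x)\le\frac{2K}\delta.$$
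On this event, take any $u\in X$ and restrict the integral to $x\in B(u,r)$. This set has measure at least $b$, and its points satisfy $B(x,r)\subseteq B(u,2r)$. Therefore
$$b\exp\Big(\frac{Nb}2-NP_m\mathbf 1_{B(u,2r)}\Big)\le\frac{2K}\delta.$$
Taking logarithms and using (3.2) gives $P_m\mathbf 1_{B(u,2r)}\ge b/4$. $\square$

**Proposition 3.2** *If (3.2) holds, then $\mathcal S\le2\sqrt{vL/N}$ with confidence $1-\delta/2$.*

*Proof* By (3.1) and (3.2), $t=\sqrt{L/(Nv)}$ is at most $1$. Each $\xi=\xi_{x,j}$ has mean zero and satisfies $|\xi|\le w_x/\tilde c_q\le1$ almost surely. As $c_q\le\tilde c_q$, (3.1) gives $\int\xi^2d\rho\le\int|\xi|\,d\rho\le v$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$\int_Ze^{\pm t\xi}d\rho\le1+t^2v\le e^{t^2v}.$$
Lemma 3.1, applied to $h=\pm t\xi-t^2v$, yields $E\cosh(NtP_m\xi)\le Ke^{Nt^2v}=Ke^L$.

The function $s\mapsto\cosh\sqrt s=\sum_{l\ge0}s^l/(2l)!$ is convex on $[0,\infty)$. Jensen's inequality therefore gives
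$$E\cosh(Nt\mathcal S)\le\frac1{\tilde d}\sum_j\int_XE\cosh(NtP_m\xi_{x,j})\,d\rho_X(x)\le Ke^L.$$
By Markov's inequality, $P(Nt\mathcal S>2L)\le2Ke^{-L}=\delta/2$. Finally, $2L/(Nt)=2\sqrt{vL/N}$. $\square$

## 4 Proofs of the main results

Let $b_0=c_\tau c_1^\tau\le1$, so that $b=b_0\sigma^{\tau\kappa}$, and define
$$A=\frac4{b_0}\Big(\tau\kappa+\log_2\frac{4K}{b_0}\Big),\qquad\widetilde C=\frac{64D^2c_\rho\log_2(4K)}{c_q^3a^4b_0^2}.\tag{4.1}$$
Write $\ell=\log(2/\delta)$, and note that $\ell\ge\log2$.

*Proof of Theorem 2.1* Condition (2.3) implies (3.2), because
$$4\log\frac{4K}{b\delta}=4\Big(\log\frac{2K}{b_0}+\ell+\tau\kappa\log\frac1\sigma\Big)\le b_0A\log\frac2{\delta\sigma}\le Nb.$$
So the conclusions of Propositions 3.1 and 3.2 hold together with confidence $1-\delta$. On that event, Proposition 2.1 gives uniqueness and
$$\|f_{\mathbf z}-f_\rho\|_{\rho_X}^2\le\frac{64D^2vL}{c_q^2a^4\sigma^{4\zeta}b^2N}\le\widetilde C\,\sigma^{n-4\zeta-2\tau\kappa}\frac\ell N,$$
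where we used $L\le\ell\log_2(4K)$. $\square$

*Proof of Theorem 2.2* Since $A_p\ell^{1+1/p}\ge A\ell$ and $\gamma\log N=\log(1/\sigma)$, condition (2.5) implies (2.3). It also implies $\ell^{1+1/p}\le N$, that is, $\ell/N\le N^{-1/(1+p)}$. Substituting this and $\sigma=N^{-\gamma}$ in (2.4) gives (2.6). $\square$

*Proof of Theorem 2.3* The hypothesis gives $\sigma\le\sigma_0$. Since $\gamma\tau\kappa<1/2$, it also gives
$$N^{1-\gamma\tau\kappa}\ge N^{1/2}\ge A_p(1+\gamma)(\ell^{1+1/p}+\log N),$$
which implies (2.5). The exponent in (2.6) equals $2\varepsilon-1-n\gamma\le2\varepsilon-1$. $\square$

**Remark 4.1** Up to the value of $\widetilde C$, Theorem 2.2 does not depend on the coefficients in (2.5). Fix $p$ and $\gamma$, put $\theta=1-\gamma\tau\kappa$, and replace $A_p$ and $A$ by arbitrary positive numbers $A'$ and $A''$.

If $\theta\le0$, only finitely many $m$ satisfy the new condition. If $\theta>0$, the condition forces $\ell=O(N^{\theta p/(1+p)})$ uniformly in $\delta$, and it does so even when $A''\le0$. Then (2.3) holds for all $m$ beyond a threshold independent of $\delta$, and (2.4) gives (2.6) with a larger constant.

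For the finitely many remaining $m$, the condition keeps $\delta$ away from zero. A further enlargement of the constant covers them, provided that $\|f_{\mathbf z}\|_{\rho_X}<\infty$ almost surely. This is automatic when the minimizers are unique, as the notation (1.1) presumes. Indeed, a unique weighted least-squares fit is a convex combination of the finitely many functions in $\mathcal H$ that are determined by interpolating $\tilde d$ of the data points [12].

The requirement $A'>0$ cannot be removed, since otherwise one could let $\delta\to0$ and obtain (2.6) almost surely. But if $\mathcal H$ consists of the constants, $\Phi>0$, and the $y_i$ are independent fair signs independent of the inputs, then the error equals $1$ with positive probability for every $m$.
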